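\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\bE{\mathbb{E}}
\def\bH{\mathbb{H}}
\def\bN{\mathbb{N}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\NN{\mathcal{NN}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\SV}{SV}

\begin{document}
\title{The optimal trade-off between width and norm in approximation by deep ReLU networks}
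\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the width $W$ and the weight norm $K$ of a deep ReLU network jointly limit the uniform approximation of $\alpha$-H\"older functions on $[0,1]^d$. For $d\ge3$ there is a regime in which both constraints are active. In this regime we prove that, at every sufficiently large fixed depth, the error has the exact order $(KW^{3/(2d)}\sqrt{\log W})^{-2\alpha/(d+3-2\alpha)}$. For all $d$ and $\alpha$, our bounds determine the closure of the set of growth exponents of $W$ and $K$ that achieve a given accuracy at bounded depth. In particular, for $d\ge4$ and $\alpha<d/2$, networks of nearly minimal norm need essentially the square of the minimal width.
\end{abstract}

\section{Introduction}

Approximation theory usually measures a neural network by its size. For the H\"older ball $\cH^\alpha$ on $[0,1]^d$, ReLU networks of large width $W$ and depth $L$ have error $(WL)^{-2\alpha/d}$ up to logarithms \cite{yarotsky2020,lu2021}, and the logarithmic factor has recently been sharpened \cite{nagler2026}. Generalization bounds for over-parameterized networks depend instead on norms of the weights \cite{neyshabur2015,golowich2020}. It is therefore natural to ask what a network can approximate when both its size and its norm are limited.

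Jiao, Wang and Yang \cite{jiao2023} considered the class $\NN(W,L,K)$ in which a product of layer norms is at most $K$; see (\ref{eq:kappa}). Let $\cE(W,L,K)$ be its worst-case uniform error on $\cH^\alpha$. Their main theorem gives
\begin{equation}\label{eq:JWY}
(K\sqrt L)^{-2\alpha/(d-2\alpha)}\lesssim \cE(W,L,K)\lesssim K^{-\alpha/(d+1)}.
\end{equation}
The lower bound holds for $d>2\alpha$, $W\ge2$ and $K\ge1$. The upper bound needs $W\gtrsim K^{(2d+\alpha)/(2d+2)}$ and a sufficiently large constant depth. For $\alpha<(d+3)/2$, Yang and Zhou \cite{yang2025} used shallow networks to improve the upper bound to
\begin{equation}\label{eq:YZ}
K^{-2\alpha/(d+3-2\alpha)}+W^{-\alpha/d}.
\end{equation}
Maiale \cite{maiale2026} then showed that a second hidden layer helps when $d\ge2$. At a polynomially large width he obtains the rate $K^{-\alpha/(\sigma_d-\alpha)}$ for $\alpha<\sigma_d:=\frac{d+3}2-\frac{d-1}{4d+2}$. A polynomial gap to the lower bound in (\ref{eq:JWY}) remains. Moreover, that lower bound does not involve $W$, so it does not say whether a small norm has to be paid for with extra width.

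This paper determines the joint dependence on $W$ and $K$. Let $s=\max\{2,d/2\}$ and, for simplicity, let $\alpha<\min\{s,d/2+3/4\}$. Theorem \ref{thm:main}, which covers all $\alpha>0$, shows that at every fixed depth
\begin{equation}\label{eq:intro}
\cE(W,L,K)\gtrsim K^{-\frac{\alpha}{s-\alpha}}+\Big(KW^{\frac3{2d}}\sqrt{\log W}\Big)^{-\frac{2\alpha}{d+3-2\alpha}}+(W^2\log W)^{-\frac\alpha d}.
\end{equation}
It also shows that networks of large constant depth attain this bound, with an arbitrarily small loss in the exponents of the outer terms and with no loss in the middle term. For example, take Lipschitz functions in dimension four. The three upper bounds recalled above decay like $K^{-1/5}$, $K^{-2/5}$ and $K^{-3/7}$, however large the width is. We obtain, for any $\eta>0$ and sufficiently large fixed $L$,
\[
\cE(W,L,K)\asymp K^{-2/5}W^{-3/20}(\log W)^{-1/5},\qquad K^{8/7+\eta}\le W\le K^{4-\eta}.
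\]
As the width runs through this range, the rate moves from $W^{-1/2}$, the limit for unconstrained weights, to $K^{-1}$, the lower bound in (\ref{eq:JWY}). For every $d\ge2$ our upper bound improves the exponents of \cite{jiao2023,yang2025,maiale2026}, although it uses a larger constant depth.

The middle term of (\ref{eq:intro}) has a simple interpretation. Accuracy $N^{-\alpha}$ requires storing about $N^d$ bits, so a typical neuron stores $M^d=N^d/W$ of them. We show that reading so many bits from one neuron multiplies the required norm by $M^{3/2}/\sqrt{\log W}$. The upper bound comes from a hashing construction. The lower bound comes from estimating Gaussian widths after a coarse description of every neuron has been fixed.

Section \ref{sec:nn} introduces the networks and a calculus for their size and norm. Section \ref{sec:approx} states and proves the main theorem. Section \ref{sec:app} derives the exact order and the price of a small norm, and Section \ref{sec:conc} lists what remains open.

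\subsection{Notation}

We write $\bN=\{1,2,\dots\}$ and $\bN_0=\bN\cup\{0\}$. Logarithms are to base $2$, and a power of two is a number $2^n$ with $n\in\bN_0$. The relations $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le CY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Unless stated otherwise, constants depend only on $d$, $\alpha$ and the exponent $\gamma$ of Theorem \ref{thm:main}. A term multiplied by an indicator $\one_{\{\cdot\}}$ is omitted when the condition fails. The packing number $\cN_p(T,\epsilon)$ is the largest number of points of $T$ with mutual distances greater than $\epsilon$.

\section{Norm constrained networks and their building blocks}\label{sec:nn}

Let $\sigma(t)=\max\{t,0\}$, and let $\|A\|$ be the largest $1$-norm of a row of the matrix $A$. As in \cite{jiao2023}, $\NN(W,L,K)$ consists of the functions $\phi:\bR^d\to\bR$ given by
\[
\phi_0(x)=x,\qquad \phi_{\ell+1}=\sigma(A_\ell\phi_\ell+b_\ell)\quad(0\le\ell<L),\qquad \phi=A_L\phi_L,
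\]
with at most $W$ neurons in each hidden layer and
\begin{equation}\label{eq:kappa}
\|A_L\|\prod_{\ell=0}^{L-1}\max\{\|(A_\ell,b_\ell)\|,1\}\le K.
\end{equation}
These classes increase with $W$, $L$ and $K$. Each of their elements has a parameterization with $\|A_L\|\le K$ and $\|(A_\ell,b_\ell)\|\le1$ for $\ell<L$ \cite[Propositions 2.4 and 2.5]{jiao2023}.

Our constructions reuse neurons many times, so we track the norm neuron by neuron, in the manner of the path norm \cite{neyshabur2015}.

\begin{definition}[Circuits]
A \emph{circuit} on $\bR^n$ is a finite list of \emph{units}. It starts with the input units $1,x_1,\dots,x_n$, which have cost $1$ and depth $0$. An \emph{expression} is a formal linear combination $g=\sum_ia_iz_i$ of units. Its cost is $\sum_i|a_i|\cost(z_i)$, and its depth is the largest depth of the $z_i$. Every further unit is $\sigma(g)$ for an expression $g$ in earlier units; it has the cost of $g$ and depth one greater. The \emph{size} of the circuit is the number of non-input units.
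\end{definition}

\begin{proposition}\label{prop:circuit}
An expression of cost at most $K$ and depth at most $L\in\bN$, in a circuit of size $U$ on $\bR^d$, agrees on $[0,1]^d$ with an element of $\NN(U+d+1,L,K)$.
\end{proposition}
\begin{proof}
Units of cost zero vanish and can be removed. Let the $\ell$-th hidden layer hold $z/\cost(z)$ for all units $z$ of depth at most $\ell$, inputs included. Units of smaller depth are nonnegative on $[0,1]^d$, so they can be copied from the previous layer with weight one; the constant is produced by a bias. A unit $z=\sigma(\sum_i a_iz_i)$ of depth $\ell$ is computed with the weights $a_i\cost(z_i)/\cost(z)$. All hidden rows then have $1$-norm one, and the output row has $1$-norm at most $K$.
\end{proof}

Two rules follow directly from the definition.
\begin{enumerate}[label=\textnormal{(R\arabic*)},parsep=0pt]
\item Substituting expressions $g_1,\dots,g_n$ into an expression $h$ on $\bR^n$ takes one copy of the units of $h$. The cost of the result is at most $\cost(h)\max\{1,\cost(g_1),\dots,\cost(g_n)\}$, and depths at most add.
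\item A continuous piecewise linear function on $\bR$ that equals $c$ near $-\infty$ and has slope jumps $a_i$ at the points $t_i$ is the expression $c+\sum_i a_i\sigma(t-t_i)$. Its cost is $|c|+\sum_i|a_i|(1+|t_i|)$, and its units depend only on the points $t_i$.
\end{enumerate}
We often use the following expressions of bounded size, depth and cost:
\[
\chi(t)=\max\{-1,\min\{t,1\}\},\qquad \pi(e,v)=\tfrac12(|v+e|-|v-e|).
\]
Note that $\pi(e,v)=ev$ when $e=\pm1$ and $|v|\le1$.

For general products we use the sawtooth construction of \cite{yarotsky2017,lu2021}, which has bounded cost when the number of compositions is bounded. Put $m=\lceil\alpha\rceil+1$, and let $B$ be the cardinal B-spline of order $m$. It is continuous, is supported on $[0,m]$, and satisfies $B(m-t)=B(t)$.

\begin{lemma}\label{lem:product}
For each integer $q\ge2$, the function $(v,t_1,\dots,t_d)\mapsto v\prod_iB(mt_i)$ can be approximated on $[-1,1]\times[0,1]^d$ within $O(q^{-4\alpha/d})$ by an expression of bounded depth and cost in a circuit of size $O(q)$.
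\end{lemma}
\begin{proof}
Let $h(t)=t(1-t)$. Let $h_q$ and $T_q$ be the piecewise linear functions on $[0,1]$ that take the values $h(i/q)$ and $i\bmod2$ at the points $i/q$, extended by constants. By (R2), they have size $O(q)$ and costs at most $8$ and $4q^2$. On $[i/q,(i+1)/q]$ we have $h(t)-h_q(t)=q^{-2}h(qt-i)=q^{-2}h(T_q(t))$. Hence, on $[0,1]$,
\[
\Big|h-\sum_{i=0}^{n-1}q^{-2i}\,h_q\circ T_q^{\circ i}\Big|\le q^{-2n}.
\]
By (R1), the $i$-th summand has cost at most $8\cdot4^i$. Take $n=\lceil2\alpha/d\rceil$. The identities $t^2=|t|-h(|t|)$ and $uv=(\frac{u+v}2)^2-(\frac{u-v}2)^2$, followed by $\chi$, give an approximate product $[-1,1]^2\to[-1,1]$ with error $O(q^{-2n})$. Since $B(mt)$ is a linear combination of the functions $\sigma(t-i/m)^{m-1}$, $0\le i\le m$, the target is a fixed linear combination of products of boundedly many numbers in $[-1,1]$. It remains to apply the approximate product a bounded number of times.
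\end{proof}

\section{Approximation of H\"older functions}\label{sec:approx}

We first fix the target class, which is the one used in \cite{jiao2023}.

\begin{definition}[H\"older ball]
Let $\alpha>0$ and $r=\lceil\alpha\rceil-1$. The class $\cH^\alpha$ consists of the functions on $\bR^d$ whose partial derivatives of order at most $r$ are bounded by $1$, and whose partial derivatives of order $r$ are $(\alpha-r)$-H\"older with constant $1$ for $\|\cdot\|_\infty$.
\end{definition}

The quantity to be estimated is
\[
\cE(W,L,K)=\sup_{f\in\cH^\alpha}\ \inf_{\phi\in\NN(W,L,K)}\|f-\phi\|_{C([0,1]^d)}.
\]
Two critical values of the smoothness appear:
\[
s=\max\Big\{2,\frac d2\Big\},\qquad \alpha_*=\frac d2+\frac34.
\]

\begin{theorem}\label{thm:main}
Let $d\in\bN$ and $\alpha>0$.
\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item Let $\gamma>s$ and $\gamma\ne\alpha$. There are $L_0$ and $K_0$, depending only on $d,\alpha,\gamma$, such that for all $W\ge2$, $L\ge L_0$, $K\ge K_0$ and every real number $V\ge2$,
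\[
\cE(W,L,K)\lesssim \one_{\{\alpha<\gamma\}}K^{-\frac\alpha{\gamma-\alpha}}
+\one_{\{\alpha<\alpha_*\}}\Big(KW^{\frac3{2d}}\sqrt{\log V}\Big)^{-\frac{2\alpha}{d+3-2\alpha}}
+\Big(\frac W{V\log W}\Big)^{-\frac{2\alpha}d}.
\]
\item For all $W\ge2$, $L\ge1$ and $K\ge1$,
\begin{align*}
\cE(W,L,K)\gtrsim{}&\one_{\{\alpha<s\}}(K\sqrt L)^{-\frac\alpha{s-\alpha}}
+\one_{\{\alpha<\alpha_*\}}\Big(L^{1+\frac9{2d}}KW^{\frac3{2d}}\sqrt{\log W}\Big)^{-\frac{2\alpha}{d+3-2\alpha}}\\
&+\big(W^2L^2\log(WL)\big)^{-\frac\alpha d}.
\end{align*}
\end{enumerate}
\end{theorem}

With $V=2$ and fixed depth, the second and third terms of the two bounds agree up to powers of $\log W$. When $V$ is a small power of $W$, the second terms agree up to constants. In part (2), the second term is the new one. The first comes from (\ref{eq:JWY}) and a univariate argument, and the third is the usual VC dimension bound.

\subsection{Upper bounds}

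The main task is to store a table of signs on a system of separated cubes. We first store coarse tables, using a large shared circuit and a bounded number of further units for each table. We then assemble fine tables from coarse ones, and finally use the tables as the binary digits of spline coefficients.

Let $\mu\ge\max\{2,d\}$ be an integer depending only on $d$, to be fixed in Lemma \ref{lem:coarse}, and put $\lambda=\mu^2$. Given $b_0,\dots,b_J\in\bN$, put $N_j=b_0\cdots b_j$. The number $J$ will depend only on $d$ and $\gamma$. Start from $[0,1]$ and, for $j=0,\dots,J$, cut every current interval into $b_j$ equal parts and shrink each part about its midpoint by the factor $1/\lambda$. This gives $N_j$ \emph{intervals of level $j$}. They have length $\ell_j=\lambda^{-j-1}/N_j$, and their midpoints are at least $\lambda\ell_j$ apart. A \emph{cell} of level $j$ is a product of $d$ such intervals, and a \emph{table} of level $j$ assigns a sign to each cell. An expression \emph{realizes} the table if it equals the assigned sign on each cell and maps $\bR^d$ into $[-1,1]$.

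Let $I_1,\dots,I_{b_j}$ be the intervals, from left to right, obtained by applying the $j$-th cutting step to $[0,1]$ itself. Let $\zeta_j:\bR\to[0,1]$ be the continuous function that vanishes to the left of $I_1$, maps each $I_i$ affinely onto $[0,1]$, and is constant on each complementary interval. Put $t_j=\zeta_j\circ\dots\circ\zeta_0$ and $t_{-1}(t)=t$. The cutting step is symmetric under reflection. By induction, $t_j$ therefore maps every interval of level $j$ affinely onto $[0,1]$, and the rest of $\bR$ into $\{0,1\}$.

For $t$ in an interval of level $j$, its \emph{$j$-th digit} is the index $i$ with $t_{j-1}(t)\in I_i$. The digits $0,\dots,j$ label the intervals of level $j$ bijectively. The intervals $I_i$ and the gaps between them have length $\asymp1/b_j$. By (R2), $\zeta_j$ has cost $O(b_j^2)$. The same $2b_j$ units give, at cost $O(b_j^2)$, a function with any prescribed constant values in $[-1,1]$ on the $I_i$. Now (R1) gives the following fact.
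\begin{enumerate}[label=\textnormal{(R3)}]
\item One circuit of size $2\sum_jb_j$ and bounded depth provides, for all $j$, expressions of cost $O(N_j^2)$ for $t_j$ and for every $[-1,1]$-valued function of the $j$-th digit.
\end{enumerate}

The next lemma is a geometric form of the count sketch \cite{charikar2004}, with the random projection hash functions of \cite{datar2004}. To gain the factor $k^{-1/2}$, we let the amplitude of a ridge function vary along the ridge, an idea used by Maiale \cite{maiale2026}. We also vary its position and, as in Lupanov's method of circuit synthesis \cite{lupanov1958}, precompute all short patterns.

\begin{lemma}\label{lem:coarse}
Write $k=N_0$ and $M=N_1$, and assume $k^3\le M$. There is a circuit of size $O(8^kM^d\log^2(2M))$ such that every table of level $1$ can be realized by adding $O(1)$ units to it, with bounded depth and with cost
\[
O\big(M^2+M^{(d+3)/2}k^{-1/2}\big).
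\]
\end{lemma}
\begin{proof}
For $d=1$, apply (R2) with the $2M$ endpoints of the intervals. Assume $d\ge2$. Put $R=\mu^3M$, and let $c_Q$ be $R$ times the center of the cell $Q$. Then
\[
\|c_Q-c_{Q'}\|_\infty\ge\mu\quad(Q\ne Q'),\qquad \|Rx-c_Q\|_\infty\le\frac1{2\mu}\quad(x\in Q).
\]
For $x\in Q$, let $p(x)=p(Q)\in\{1,\dots,k\}$ be the $0$-th digit of $x_1$.

\textbf{Step 1}: Hashing the cells. Let $\psi_0$ be the trapezoid function that equals $1$ on $[-1,2]$ and has support $[-2,3]$, and put
\[
\psi(t)=\binom{2d}d^{-1}\sum_{i=-d}^d(-1)^i\binom{2d}{d+i}\psi_0(t-5i).
\]
Then $|\psi|\le1$, $\psi=1$ on $[-1,2]$, and $\psi$ is orthogonal to all polynomials of degree less than $2d$. Let $\omega$ be a random vector with a fixed $C^\infty$ density supported in $[1,2]^d$, and let $u$ be independent of $\omega$ and uniform on $[0,1)$. Define
\[
n_Q=\lfloor\omega\cdot c_Q+u\rfloor,\qquad X_Q(x)=\psi(R\,\omega\cdot x+u-n_Q).
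\]
We have $0\le n_Q<H:=2dR+1$. Two cells that differ only in the second coordinate have different $n_Q$. Therefore
\begin{equation}\label{eq:bucket}
\#\{Q:n_Q=n,\ p(Q)=p\}\le\tau^2:=M^{d-1}/k\qquad\text{for all }n,p.
\end{equation}
As $\psi$ has compact support, the vector $X(x)=(X_Q(x))_Q$ always satisfies $\|X(x)\|_2^2\lesssim M^{d-1}$.

Write $X_Q(x)=\psi(\omega\cdot(Rx-c_Q)+u_Q)$, where $u_Q=\omega\cdot c_Q+u-n_Q$ is uniform on $[0,1)$ and independent of $\omega$. Let $x\in Q_0$. Since $|\omega\cdot(Rx-c_{Q_0})|\le d/\mu\le1$, we have $X_{Q_0}(x)=1$. For $Q\ne Q_0$, write $Rx-c_Q=\rho v$ with $\rho>0$ and $\|v\|_2=1$. The density $\varphi_v$ of $\omega\cdot v$ has a $d$-th derivative bounded uniformly in $v$. Subtracting its Taylor polynomial of degree $d-1$ at $0$ gives
\[
\big|\bE[X_Q(x)\mid u_Q]\big|=\frac1\rho\Big|\int\psi(t+u_Q)\varphi_v(t/\rho)\,dt\Big|\le C_d\,\rho^{-d-1},
\]
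where $C_d$ does not depend on $\mu$. Moreover $\rho\ge\frac12\|c_Q-c_{Q_0}\|_\infty$, and the points $c_Q$ are $\mu$-separated. So we can fix $\mu$, depending only on $d$, such that
\begin{equation}\label{eq:bias}
\sum_{Q\ne Q_0}|\bE X_Q(x)|\le C_d'\mu^{-d-1}\le\frac18,\qquad x\in Q_0.
\end{equation}

Each $X_Q$ is $O(M)$-Lipschitz. Hence there is a deterministic finite set $\cT$, with $\log|\cT|\lesssim\log(2M)$, such that every point $x$ of a cell has a point $x'\in\cT$ in the same cell with $\|X(x)-X(x')\|_1\le1/16$ for all $(\omega,u)$. Let $\bar X$ be the average of $X$ over $D$ independent copies of $(\omega,u)$. The variable $\|\bar X(x)-\bE X(x)\|_2$ has mean $O(\sqrt{M^{d-1}/D})$, and replacing one copy changes it by $O(M^{(d-1)/2}/D)$. By the bounded differences inequality and a union bound, with positive probability it is $O(\sqrt{M^{d-1}\log(2M)/D})$ for all $x\in\cT$. We can thus fix $D\lesssim M^{d-1}\log^2(2M)$ pairs $(\omega,u)$ for which
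\begin{equation}\label{eq:var}
\|\bar X(x)-\bE X(x)\|_2^2\le\frac1{512\log(8|\cT|)},\qquad x\in\cT.
\end{equation}
These pairs do not depend on the table.

\textbf{Step 2}: Reading a table. Let $S$ be the set of cells on which the table is $+1$. With independent uniform signs $\varepsilon_Q$, define on the union of the cells
\[
g(x)=\sum_{Q\in S,\ p(Q)=p(x)}\varepsilon_Q\bar X_Q(x).
\]
By (\ref{eq:var}) and Hoeffding's inequality, with probability at least $3/4$, replacing $\bar X$ by $\bE X$ changes this sum by at most $1/16$ at every point of $\cT$. On this event, (\ref{eq:bias}) and the choice of $\cT$ give
\[
|g(x)-\varepsilon_{Q_0}\one_{\{Q_0\in S\}}|\le\tfrac14\qquad\text{for every cell $Q_0$ and all }x\in Q_0.
\]
Then $\chi(4|g|-2)$ realizes the table. It remains to write $g$, on the cells, as a cheap expression in a circuit that is independent of $S$ and $\varepsilon$.

\textbf{Step 3}: The shared circuit. For one of the $D$ pairs $(\omega,u)$, call \emph{atom} any function on the cells of the form
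\[
e_{p(x)}\,\psi\big(R\,\omega\cdot x+u-n+\beta_{p(x)}\big),\qquad n\in\{0,\dots,H-1\},\quad e\in[-1,1]^k,\quad\beta\in\bN_0^k,\quad\|\beta\|_1\le k.
\]
By (R3), $e_{p(x)}$ and $\beta_{p(x)}$ are expressions of cost $O(k^3)$ in $2k$ fixed units. If $e\in\{\pm1\}^k$, the gate $\pi$ thus gives the atom with $O(1)$ further units and cost $O(M+k^3)=O(M)$. We put all these atoms into the circuit. Their number is $DH2^k\binom{2k}k\le DH8^k$, so the size is as claimed. Any other atom is a convex combination of these, and hence is also an expression of cost $O(M)$.

\textbf{Step 4}: Counting atoms. The function $g$ is the average, over the $D$ pairs, of
\begin{equation}\label{eq:onepair}
\tau\sum_{n=0}^{H-1}Z_{n,p(x)}\,\psi(R\,\omega\cdot x+u-n),\qquad Z_{n,p}=\frac1\tau\sum_{Q\in S:\ n_Q=n,\ p(Q)=p}\varepsilon_Q.
\end{equation}
Fix a pair. The $Z_{n,p}$ are independent, and $\bE Z_{n,p}^2\le1$ by (\ref{eq:bucket}). Write $Z_{n,p}$ as a sum of $Y_{n,p}=\lceil|Z_{n,p}|\rceil$ numbers in $[-1,1]$, and note that $\bE Y_{n,p}^2\le4$ and $\bE Y_{n,p}\le2$.

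Regard these numbers as jobs that enter queue $p$ at time $n$. At each time $n<H$ we run three rounds, each of which removes one job from every nonempty queue. The number of jobs left in queue $p$ after time $n$ obeys
\[
q_{n,p}=\sigma(q_{n-1,p}+Y_{n,p}-3),\qquad q_{-1,p}=0.
\]
Extend this recursion to $n=H$ with $Y_{H,p}=0$. Since $Y_{n,p}$ is independent of $q_{n-1,p}$, squaring gives the standard drift estimate $\bE q_{n,p}^2\le\bE q_{n-1,p}^2-2\bE q_{n-1,p}+13$. Summing it, we get
\begin{equation}\label{eq:queue}
\sum_{n=0}^{H-1}\bE q_{n,p}\le13H,\qquad \bE q_{H-1,p}\le\sqrt{13H}.
\end{equation}

A job of value $e_p$ that leaves queue $p$ at time $n$, after a delay $\beta_p$, contributes
\[
e_p\one_{\{p(x)=p\}}\psi(R\,\omega\cdot x+u-n+\beta_p)
\]
to the sum over $n$ in (\ref{eq:onepair}). So any group of jobs from one round with total delay at most $k$ contributes an atom. A single job always contributes an atom, because we may use its arrival time and $\beta=0$.

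In each round, treat the jobs with delay greater than $k/2$ singly. Collect the others one by one, closing a group as soon as its total delay exceeds $k/2$. A round with total delay $\Delta$ then gives at most $1+2\Delta/k$ atoms. Jobs that are never removed are treated singly. The delays of all removed jobs add up to at most $\sum_p\sum_{n<H}q_{n,p}$. By (\ref{eq:queue}), the expected number of atoms is at most
\[
3H+26H+k\sqrt{13H}\lesssim M.
\]
Hence $g$ has expected cost $O(\tau M^2)=O(M^{(d+3)/2}k^{-1/2})$. By Markov's inequality, some choice of signs gives this cost and also lies in the event of Step 2.
\end{proof}

We pass to finer levels by majority votes. The square-root saving below is reminiscent of the one in Nechiporuk's synthesis of threshold circuits \cite{nechiporuk1964}. We obtain it by rounding a Kashin representation \cite{lyubarskii2010}.

\begin{lemma}\label{lem:majority}
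There is an absolute constant $C_0\in\bN$ such that, for each $b\in\bN$, some matrix $A\in\{\pm1\}^{b\times C_0b}$ has the following property. For every $y\in\{\pm1\}^b$ there is $z\in\{\pm1\}^{C_0b}$ with $y_i(Az)_i\ge\sqrt b$ for all $i$.
\end{lemma}
\begin{proof}
Put $n=C_0b$ with $C_0\ge100$, and let the columns $a_l$ of $A$ be independent uniform sign vectors. Khintchine's inequality gives $\bE|a_l\cdot v|\ge1/\sqrt2$ for unit vectors $v$. By symmetrization and contraction,
\[
\bE\sup_{\|v\|_2=1}\sum_{l=1}^n\big(\bE|a_l\cdot v|-|a_l\cdot v|\big)\le2\,\bE\Big\|\sum_{l=1}^na_l\Big\|_2\le2\sqrt{nb}\le\frac n5.
\]
So some $A$ satisfies $\|A^\top v\|_1\ge\frac n2\|v\|_2$ for all $v$. By duality, $A[-1,1]^n$ contains the Euclidean ball of radius $n/2$. The polytope $\{z\in[-1,1]^n:Az=\frac12C_0\sqrt b\,y\}$ is therefore nonempty, and a vertex of it has at most $b$ coordinates in $(-1,1)$.

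Spencer's theorem \cite{spencer1985}, together with the bound of linear by hereditary discrepancy \cite{lovasz1986}, states the following. If $A'$ has $b$ rows, at most $b$ columns and entries in $[-1,1]$, then for each $z'$ with $\|z'\|_\infty\le1$ there is a sign vector $z''$ with $\|A'(z'-z'')\|_\infty\le C_1\sqrt b$, where $C_1$ is absolute. We use this to round the fractional coordinates of the vertex, and take $C_0\ge2C_1+2$.
\end{proof}

From now on, fix an integer $J\ge2$ with $s+d/(2J-2)\le\gamma$.

\begin{proposition}\label{prop:tables}
Let $N$ and $k$ be powers of two, and let $w\ge2^{k/2}$. There are $b_0,\dots,b_J$ with product $N$ such that every table of level $J$ can be realized with bounded depth,
\[
\text{size}\ \lesssim w+8^k\frac{N^d}w\log^2(2N),\qquad \text{cost}\ \lesssim N^\gamma+N^{\frac{d+3}2}w^{-\frac3{2d}}k^{-\frac12}.
\]
\end{proposition}
\begin{proof}
Let $M$ be the least power of two with $(N/M)^d\le w$. Then $M\le N$, and either $M=1$ or $M<2Nw^{-1/d}$. Put $b_0=k$ if $k^3\le M$ and $b_0=1$ otherwise, and put $b_1=M/b_0$. Choose powers of two $b_2,\dots,b_J\le2N^{1/(J-1)}$ with product $N/M$. We share the circuit of Lemma \ref{lem:coarse} and, for each coordinate, the circuit of (R3). The latter has size $O(M+w)$. If $M=1$, the former has bounded size. In all cases, the shared units obey the claimed size bound.

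Let $\Gamma_j$ and $U_j\ge1$ bound the cost and the number of further units with which we realize the tables of level $j$. Lemma \ref{lem:coarse} provides $\Gamma_1$ and $U_1=O(1)$. Let $j\ge2$, let $y$ be a table of level $j$, and let $\iota$ be the $j$-th digit of one coordinate. Apply Lemma \ref{lem:majority}, with $b=b_j$, separately for each value of the other digits. This gives tables $z_1,\dots,z_{C_0b_j}$ that do not depend on $\iota$ and satisfy, on the cells of level $j$,
\[
y=\chi\Big(b_j^{-1/2}\sum_{l=1}^{C_0b_j}\pi(A_{\iota,l},z_l)\Big).
\]
We may choose the $z_l$ independent of every digit on which $y$ does not depend. By (R3), the right side has cost $O(\sqrt{b_j}\,(N_j^2+\max_l\cost(z_l)))$, and it needs $O(b_j)$ units beyond those for the $z_l$. After doing this for all $d$ coordinates, we arrive at tables of level $j-1$. Hence the depth stays bounded, and
\[
U_j\lesssim b_j^dU_{j-1},\qquad \Gamma_j\lesssim b_j^{d/2}(\Gamma_{j-1}+N_j^2).
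\]
It follows that $U_J\lesssim(N/M)^d\le w$ and
\[
\Gamma_J\lesssim N^{d/2}M^{3/2}b_0^{-1/2}+N^{d/2}M^{2-d/2}+\sum_{j=2}^Jb_j^{d/2}N^{d/2}N_j^{2-d/2}.
\]
Since $N^{d/2}t^{2-d/2}\le N^s$ for $1\le t\le N$, all terms but the first are $O(N^\gamma)$ by the choice of $J$. So is the first term if $M=1$. If $1<M<k^3$, then $N^d>w\ge2^{k/2}$, so $M\lesssim\log^3N$ and the first term is again $O(N^\gamma)$. In the remaining case $b_0=k$ and $M<2Nw^{-1/d}$, which gives the stated cost.
\end{proof}

We can now assemble the approximating network.

\begin{proof}[Proof of Theorem \ref{thm:main} (Upper bound)]
It is enough to reach the stated error, for all $W\ge2$ and $K\ge1$, with bounded depth, size $O(W)$ and cost $O(K)$. Indeed, we may then divide $W$ and $K$ by a constant and use Proposition \ref{prop:circuit}; for bounded $W$, the zero function suffices.

Let $N=2^{n_*}$ be the largest power of two with
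\begin{equation}\label{eq:N}
N^{\gamma-\alpha}\le K,\qquad N^{\frac d2}\le\frac W{V\log W},\qquad\text{and}\quad N^{\frac{d+3}2-\alpha}\le KW^{\frac3{2d}}\sqrt{\log V}\ \text{ if }\alpha<\alpha_*.
\end{equation}
If there is none, the claimed bound is at least $1$ and there is nothing to prove. Otherwise $2N$ violates one of the conditions, so it suffices to achieve the error $O(N^{-\alpha})$. Note that $N^d\le W^2$ and $V\le W$. Let $k$ be the largest power of two with $8^k\le2V^2$. Then $k\asymp\log V$ and $2^k\le V$.

\textbf{Step 1}: Reduction to tables. Put $h_n=(m\lambda^{J+1}2^n)^{-1}$. Let $\cS_n$ be the space of splines $\sum_{\nu\in\bZ^d}c_\nu\prod_iB(x_i/h_n-\nu_i)$ with bounded coefficients. We use three standard facts \cite{devore1993,devore1988}: the spaces $\cS_n$ increase with $n$; the supremum norm of a spline is comparable to $\sup_\nu|c_\nu|$; and each $f\in\cH^\alpha$ is within $O(h_n^\alpha)$ of $\cS_n$ in the supremum norm. Consequently
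\[
f=\sum_{n=0}^{n_*}f_n+O(N^{-\alpha}),
\]
where $f_n\in\cS_n$ has coefficients bounded by $C2^{-n\alpha}$. For each $n$, take the cells given by Proposition \ref{prop:tables} for the parameters $2^n$, $k$ and
\[
w_n=W2^{-(n_*-n)d/4}\ge\sqrt W\ge2^{k/2}.
\]
The cells of level $J$ have side $\ell_J=mh_n$, like the supports of the B-splines.

Up to a common shift in $[0,1]$, the left endpoints of the intervals of level $J$ are the numbers $\sum_{j=0}^Ji_j\lambda\ell_j$ with integers $0\le i_j<b_j$. Since $\ell_{j-1}=\lambda b_j\ell_j$, where $\ell_{-1}=1$, each point of $h_n\bZ\cap[-1,1)$ is in exactly one way the sum of such a number and a number
\[
-i'+\sum_{j=0}^Ji_j'\ell_j+i''h_n,\qquad i'\in\{0,1\},\quad0\le i_j'<\lambda,\quad0\le i''<m,
\]
with integer $i_j'$ and $i''$. Thus, on $[0,1]^d$, $f_n$ is $C2^{-n\alpha}$ times a sum of $(2m\lambda^{J+1})^d$ translates, by bounded vectors, of functions
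\begin{equation}\label{eq:piece}
v(x)\prod_{i=1}^dB\big(m\,t_J(x_i)\big),
\end{equation}
where $v$ takes a constant value in $[-1,1]$ on each cell of level $J$. Here we used the symmetry of $B$. The product vanishes off the cells, so the values of $v$ there are irrelevant.

Put $P_n=\lceil(\alpha+1)(n_*-n)\rceil+1$. On the cells, $v$ is within $2^{-P_n}$ of $\sum_{l=1}^{P_n}2^{-l}y_l$ for suitable tables $y_l$. We realize these tables by Proposition \ref{prop:tables}, and evaluate (\ref{eq:piece}) by Lemma \ref{lem:product} with $q=\lceil\sqrt W\rceil$. The depth is bounded, and the total error is at most a constant times
\[
N^{-\alpha}+\sum_{n=0}^{n_*}2^{-n\alpha}\big(2^{-P_n}+W^{-2\alpha/d}\big)\lesssim N^{-\alpha}.
\]

\textbf{Step 2}: Size. By (\ref{eq:N}), we have $8^kN^d\log^2(2N)\lesssim W^2$. So the size is at most a constant times
\[
\sum_{n=0}^{n_*}\Big(\sqrt W+P_nW2^{-(n_*-n)d/4}+P_nW2^{-3(n_*-n)d/4}\Big)\lesssim W.
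\]

\textbf{Step 3}: Cost. We have $\sum_l2^{-l}\le1$ and $\cost(t_J)\lesssim4^n\le2^{n\gamma}$. Put $\alpha'=\min\{\alpha,\alpha_*\}$, so that $\frac{d+3}2-\alpha'\ge\frac34$. By (R1) and $\gamma\ne\alpha$, the cost is at most a constant times
\[
\sum_{n=0}^{n_*}\Big(2^{n(\gamma-\alpha)}+2^{n(\frac{d+3}2-\alpha')}\,2^{\frac38(n_*-n)}\,W^{-\frac3{2d}}k^{-\frac12}\Big)\lesssim1+N^{\gamma-\alpha}+N^{\frac{d+3}2-\alpha'}W^{-\frac3{2d}}k^{-\frac12}.
\]
If $\alpha<\alpha_*$, this is $O(K)$ by (\ref{eq:N}). If $\alpha\ge\alpha_*$, the last term is at most $N^{3/4}W^{-3/(2d)}\le1$, and the cost is again $O(K)$.
\end{proof}

\subsection{Lower bounds}

Let $\Theta$ be the set of parameters of networks with $L$ hidden layers of exactly $W$ neurons in which every row, including its bias, has $1$-norm at most one. After rescaling and padding with zeros, each element of $\NN(W,L,K)$ is $K$ times such a network. A \emph{node} is one of the $WL$ hidden neurons, taken before $\sigma$ is applied, or the output, which forms layer $L+1$. A node $g$ and a parameter $\theta\in\Theta$ determine a function $g_\theta$ on $\bR^d$, with $|g_\theta|\le1$ on $[0,1]^d$.

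For a continuous piecewise linear function $h$ on $\bR$ with successive slopes $a_1,\dots,a_n$, let $\SV(h)$ be the total variation of the sequence $0,a_1,\dots,a_n,0$. This is a seminorm. The next lemma is a version of Savar\'e's truncation estimate \cite{savare1996}. For deep networks the phenomenon was established by Nakhleh and Nowak \cite{nakhleh2026}.

\begin{lemma}\label{lem:slopes}
For every node $g$ and $\theta\in\Theta$, the restrictions of $g_\theta$ and $\sigma(g_\theta)$ to any line parallel to a coordinate axis satisfy $\SV\le2$.
\end{lemma}
\begin{proof}
The inputs satisfy $\SV\le2$, so by induction over the layers it suffices to show that $\SV(\sigma(h))\le\SV(h)$. Applying $\sigma$ replaces the block of slopes on each component of $\{h<0\}$ by a zero. On a bounded component, this block begins with a negative term and ends with a positive one. A zero can thus be inserted into the block without changing the variation. For an unbounded component, the zero at the end of the sequence serves the same purpose. It remains to delete terms, which cannot increase the variation.
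\end{proof}

Let $N$ be a power of two and $\Lambda_N=\{0,1/N,\dots,(N-1)/N\}^d$. We regard functions as elements of the Euclidean space $\bH=\bR^{\Lambda_N}$, with the norm $\|h\|^2=N^{-d}\sum_{x\in\Lambda_N}h(x)^2$.

\begin{lemma}\label{lem:proj}
For each power of two $M\le N$ there is an orthogonal projection $\Pi_M$ on $\bH$, of rank at most $(2M)^d$, that fixes affine functions and satisfies, for all nodes $g$ and all $\theta\in\Theta$,
\[
\|(I-\Pi_M)\sigma(g_\theta)\|\le2\sqrt d\,M^{-3/2}.
\]
\end{lemma}
\begin{proof}
Let $\Pi^{(i)}$ project orthogonally onto the functions that are affine in $x_i$ on each interval $[j/M,(j+1)/M)$ when the other coordinates are fixed. These projections commute. Their product $\Pi_M$ has rank at most $(2M)^d$, fixes affine functions, and satisfies $\|(I-\Pi_M)h\|^2\le\sum_i\|(I-\Pi^{(i)})h\|^2$.

Take $h=\sigma(g_\theta)$ and a line in the $i$-th direction. Let $v_j$ be the sum of the absolute slope jumps of $h$ inside the $j$-th interval. On this interval, $h$ is within $v_j/M$ of an affine function. Each interval contains a fraction $1/M$ of the grid points on the line, and $\sum_jv_j\le2$ by Lemma \ref{lem:slopes}. The mean square error on the line is therefore at most $M^{-3}\sum_jv_j^2\le4M^{-3}$. Averaging over the lines and summing over $i$ finishes the proof.
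\end{proof}

Let $\xi$ be a standard Gaussian vector in $\bH$, and let $\cG(T)=\bE\sup_{h\in T}\langle\xi,h\rangle$ be the Gaussian width of a nonempty bounded set $T$. We need the following standard facts \cite[Chapters 5 and 7]{vershynin2018}.
\begin{enumerate}[label=\textnormal{(G\arabic*)},parsep=0pt]
\item $\cG(\conv T)=\cG(T)$ and $\cG(T+T')=\cG(T)+\cG(T')$. If $T$ lies in a subspace of dimension $n$, then $\cG(T)\le\sqrt n\diam T$.
\item (Sudakov--Fernique) $\cG(F(T))\le\cG(T)$ for every $1$-Lipschitz map $F:\bH\to\bH$.
\item (Concentration) If $T_1,\dots,T_n\subseteq\{\|h\|\le\delta\}$, then $\cG(\bigcup_iT_i)\le\max_i\cG(T_i)+\delta\sqrt{2\log n}$.
\item (Sudakov) $\log\cN_p(T,\epsilon)\lesssim\cG(T)^2/\epsilon^2$. In particular, $T$ can be split into $2^{O(\cG(T)^2/\epsilon^2)}$ sets of diameter at most $\epsilon$.
\end{enumerate}

For one hidden layer, sharp entropy bounds come from splitting each neuron into a finite dimensional part and a small remainder \cite{siegel2024}. For deep networks, complexity bounds are usually proved by peeling off layers \cite{neyshabur2015,golowich2020}. The next proof combines the two ideas. It partitions the parameter set so that the coarse parts of all nodes are nearly fixed, and then peels off the remainders. An induction over scales avoids a logarithmic loss in the size of the partition.

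\begin{theorem}\label{thm:entropy}
Let $W\ge2$, let $M\le N$ be powers of two, and let $\Phi\subseteq\bH$ be the restriction of $\NN(W,L,K)$ to $\Lambda_N$. For all $\epsilon>0$,
\[
\log\cN_p(\Phi,\epsilon)\lesssim\min\Big\{\frac{K^2L^2\log W}{\epsilon^2},\ WL^3M^d+\frac{K^2L^2\log W}{M^3\epsilon^2}\Big\},
\]
with a constant depending only on $d$.
\end{theorem}
\begin{proof}
By scaling, we may take $K=1$. Put $\delta_M=M^{-3/2}\sqrt{\log W}$, and write $g(\Theta')=\{g_\theta:\theta\in\Theta'\}\subseteq\bH$ for a node $g$ and a nonempty set $\Theta'\subseteq\Theta$.

\textbf{Step 1}: The whole parameter set. For a node $g$ in the first layer, $g(\Theta)$ lies in the convex hull of $\pm1,\pm x_1,\dots,\pm x_d$. For a later node, it lies in the convex hull of $\pm1$ and the $2W$ sets $\pm\sigma(g'(\Theta))$, where $g'$ runs over the preceding layer. All these points and sets lie in the unit ball. By (G1)--(G3), each layer increases the largest Gaussian width by $O(\sqrt{\log W})$. Hence
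\begin{equation}\label{eq:start}
\cG(g(\Theta))\lesssim L\delta_1\qquad\text{for all nodes }g.
\end{equation}
With (G4), this proves the first bound.

\textbf{Step 2}: Small diameters imply small Gaussian widths. We claim that
\begin{equation}\label{eq:claim}
\max_g\diam g(\Theta')\le M^{-d/2}\delta_M\quad\Longrightarrow\quad\max_g\cG(g(\Theta'))\le C_2L\delta_M,
\end{equation}
where the maxima run over all nodes and $C_2$ depends only on $d$. Let $G_\ell$ be the largest $\cG(g(\Theta'))$ in layer $\ell$. By the hypothesis and (G1), every node satisfies
\[
\cG(\Pi_Mg(\Theta'))\le(2M)^{d/2}M^{-d/2}\delta_M=2^{d/2}\delta_M.
\]
First layer nodes are affine, so $G_1\le2^{d/2}\delta_M$. Let $g$ be in layer $\ell+1$. Since $I-\Pi_M$ annihilates the bias, $(I-\Pi_M)g(\Theta')$ lies in the convex hull of the $2W$ sets
\[
\pm(I-\Pi_M)\sigma(g'(\Theta')),\qquad g'\text{ in layer }\ell.
\]
Each of them has Gaussian width at most $G_\ell$ by (G2), and lies in the ball of radius $2\sqrt d\,M^{-3/2}$ by Lemma \ref{lem:proj}. Now (G1) and (G3) give
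\[
G_{\ell+1}\le2^{d/2}\delta_M+G_\ell+2\sqrt d\,M^{-3/2}\sqrt{2\log(2W)}=G_\ell+O(\delta_M).
\]
Summing over the layers proves (\ref{eq:claim}).

\textbf{Step 3}: Refining the partition. We construct partitions of $\Theta$ for the scales $M=1,2,4,\dots,N$, such that every part at scale $M$ satisfies the hypothesis of (\ref{eq:claim}). Let $\Theta'$ be a part at scale $M/2$, or let $\Theta'=\Theta$ if $M=1$. By (\ref{eq:claim}) at scale $M/2$, or by (\ref{eq:start}), all nodes satisfy $\cG(g(\Theta'))\lesssim L\delta_M$. The constant here does not depend on $M$, because $\delta_{M/2}=2^{3/2}\delta_M$.

By (G4), each set $g(\Theta')$ splits into $2^{O(L^2M^d)}$ sets of diameter at most $M^{-d/2}\delta_M$. Pull these $WL+1$ partitions back to $\Theta'$ and take their common refinement. This splits $\Theta'$ into $2^{O(WL^3M^d)}$ parts with the required property. Summing the geometric series over the preceding scales, we see that the whole partition at scale $M$ also has $2^{O(WL^3M^d)}$ parts.

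Finally, apply (\ref{eq:claim}) and (G4) to the output node. Each part contributes at most $2^{O(L^2\delta_M^2/\epsilon^2)}$ points to an $\epsilon$-separated subset of $\Phi$. This proves the second bound.
\end{proof}

As in \cite{jiao2023}, we conclude by comparing with a packing of the H\"older ball.

\begin{proof}[Proof of Theorem \ref{thm:main} (Lower bound)]
Let $N\ge8$ be a power of two. Sums of disjoint smooth bumps show that, for some $c_0=c_0(d,\alpha)>0$, every vector in $c_0N^{-\alpha}\{\pm1\}^{\Lambda_N}$ is the restriction of a function in $\cH^\alpha$. Also, $\{\pm1\}^{\Lambda_N}$ contains at least $2^{N^d/4}$ vectors with mutual distances greater than $1/2$ in $\bH$ \cite[Section 3.2]{jiao2023}. Suppose that
\begin{equation}\label{eq:assume}
\cE(W,L,K)<c_0N^{-\alpha}/8.
\end{equation}
For each term, we show that (\ref{eq:assume}) bounds $N$ from above. The least power of two $N\ge8$ exceeding that bound then violates (\ref{eq:assume}), which gives the term.

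\emph{The second term.} By (\ref{eq:assume}), $\log\cN_p(\Phi,c_0N^{-\alpha}/4)\ge N^d/4$. Theorem \ref{thm:entropy} gives $C\ge1$ such that, for all powers of two $M\le N$,
\[
N^d\le CK^2L^2N^{2\alpha}\log W,\qquad N^d\le CWL^3M^d+CK^2L^2N^{2\alpha}M^{-3}\log W.
\]
Put $M_0=N(2CWL^3)^{-1/d}$. If $M_0\ge1$, use the second inequality with the largest power of two $M\le M_0$; its first summand is then at most $N^d/2$. If $M_0<1$, use the first inequality. In both cases $N^d\lesssim K^2L^2N^{2\alpha}M_0^{-3}\log W$, that is,
\[
N^{d+3-2\alpha}\lesssim L^{2+9/d}K^2W^{3/d}\log W.
\]

\emph{The first term.} For $d\ge4$ this is the lower bound in (\ref{eq:JWY}), proved in \cite[Theorem 3.2]{jiao2023}. Let $d\le3$ and $\alpha<2$, and choose signs that alternate along a grid line. By (\ref{eq:assume}), some network has slopes of alternating sign and of size at least $c_0N^{1-\alpha}$ in the $N-1$ consecutive gaps on this line. Lemma \ref{lem:slopes} gives $N^{2-\alpha}\lesssim K$.

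\emph{The third term.} By (\ref{eq:assume}), the networks shatter $\Lambda_N$. ReLU networks with $P$ parameters and $L$ hidden layers have VC dimension $O(PL\log P)$ \cite{bartlett2019}. Since $P\lesssim W^2L$, we get $N^d\lesssim W^2L^2\log(WL)$.
\end{proof}

\section{Applications to over-parameterization}\label{sec:app}

We draw two consequences from Theorem \ref{thm:main}. The first measures exactly what extra width gains under a norm constraint. The second describes the width that a small norm requires.

\subsection{The exact order between the two extremes}

For $d\ge3$ and $\alpha<\alpha_*$, put
\[
\theta_-=\frac{3(s-\alpha)}{d(d+3-2s)},\qquad\theta_+=\frac{2d+3-4\alpha}{2d}.
\]
Then $\max\{\theta_-,0\}<\theta_+$, and $\theta_-=\frac12-\frac\alpha d$ when $d\ge4$.

\begin{corollary}\label{cor:exact}
Let $d\ge3$, $0<\alpha<\alpha_*$ and $\eta>0$. There are $L_0$ and $K_0$ such that, for $L\ge L_0$, $W\ge2$ and $\max\{K_0,W^{\theta_-+\eta}\}\le K\le W^{\theta_+-\eta}$,
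\[
\cE(W,L,K)\asymp\Big(KW^{\frac3{2d}}\sqrt{\log W}\Big)^{-\frac{2\alpha}{d+3-2\alpha}},
\]
with constants depending only on $d,\alpha,\eta$ and $L$.
\end{corollary}
\begin{proof}
The lower bound is contained in Theorem \ref{thm:main}(2). For the upper bound, put $N=(KW^{3/(2d)})^{2/(d+3-2\alpha)}$. It suffices to choose $\gamma$ and $V$, with $\log V\asymp\log W$, so that the outer terms in Theorem \ref{thm:main}(1) are smaller than $N^{-\alpha}$ by a power of $W$.

The upper restriction on $K$ gives $N\le W^{2/d-c}$ with $c=2\eta/(d+3-2\alpha)$. So $V=2W^{cd/4}$ is suitable for the third term. If $\alpha>s$, we take $\gamma\in(s,\alpha)$, and the first term is absent. If $\alpha\le s$, the lower restriction on $K$ gives
\[
KN^{\alpha-s}=(KW^{-\theta_-})^{\frac{d+3-2s}{d+3-2\alpha}}\ge W^{c'}
\]
for some $c'>0$. Since $N\le W^{2/d}$, we have $K\ge N^{\gamma-\alpha}W^{c'/2}$ for $\gamma=s+c'd/4$, as required.
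\end{proof}

For instance, let $K$ and $L$ be fixed and sufficiently large. If $\alpha<s$, the error does not tend to zero as $W\to\infty$. If $s<\alpha<\alpha_*$, it has the exact order $(W^{3/d}\log W)^{-\alpha/(d+3-2\alpha)}$. If $\alpha>s$ and $\alpha\ge\alpha_*$, it is $W^{-2\alpha/d}$ up to logarithms, as for unconstrained weights.

\subsection{The price of a small norm}

Call $(a,b)\in[0,\infty)^2$ \emph{attainable} if there are $L\in\bN$ and $C\ge2$ such that
\[
\cE(\lceil CN^a\rceil,L,CN^b)\le CN^{-\alpha}\qquad\text{for all }N\ge1.
\]

\begin{corollary}\label{cor:region}
For all $d\in\bN$ and $\alpha>0$, the closure of the set of attainable pairs is given by
\[
a\ge\frac d2,\qquad b\ge\max\{s-\alpha,0\},\qquad b+\frac{3a}{2d}\ge\frac{d+3}2-\alpha.
\]
\end{corollary}
\begin{proof}
The conditions are necessary by the three terms of Theorem \ref{thm:main}(2). Here we note that, for $\alpha\ge\alpha_*$, the last condition follows from $a\ge d/2$ and $b\ge0$. Conversely, suppose that all three inequalities are strict. Apply Theorem \ref{thm:main}(1) with $V=2$ and any $\gamma\in(s,\alpha+b)$ other than $\alpha$. Each of its terms is then $O(N^{-\alpha})$.
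\end{proof}

For $d\le2$ the last condition is redundant, so the smallest width exponent and the smallest norm exponent can be approached together. For $d\ge3$ and $\alpha<\alpha_*$ they cannot. When $d\ge4$ and $\alpha<d/2$, the region has the two corners
\[
(a,b)=\Big(\frac d2,\ \frac d2-\alpha+\frac34\Big)\qquad\text{and}\qquad(a,b)=\Big(d,\ \frac d2-\alpha\Big).
\]
In terms of exponents, the smallest width $N^{d/2}$ costs an extra factor $N^{3/4}$ in the norm, and the smallest norm $N^{d/2-\alpha}$ requires the width $N^d$.

\section{Conclusions and open problems}\label{sec:conc}

We have found the trade-off between width and norm for the approximation of H\"older functions by ReLU networks of bounded depth, and the exact order of the error where both constraints are active. The following questions are not settled here.
\begin{itemize}[parsep=0pt]
\item Outside the range of Corollary \ref{cor:exact}, our bounds need not agree up to constants. When the norm alone is binding, we need $\gamma>s$, and the depth of our construction grows as $\gamma$ approaches $s$. When the width alone is binding, a power of $\log W$ remains.
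\item The upper bound needs a sufficiently large constant depth. It does not determine the trade-off for two hidden layers, the case studied in \cite{maiale2026}.
\item The lower bound loses a power of $L$. It would be interesting to know whether, for very deep networks, the width in the middle term should simply be replaced by the number $WL$ of neurons.
\end{itemize}

\end{document}
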